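# Certifying Learned Bids: A Short Proof of the Equilibrium Guarantee for Neural Pseudogradient Ascent

Claude

*Autonomous unpublished manuscript*

Neural Pseudogradient Ascent (NPGA) learns bid functions in Bayesian games through self-play. Bichler, Fichtl, Heidekrüger, Kohring and Sutterer proved that, in smooth concave games with suitable policy networks, a limit of NPGA is a Bayes-Nash equilibrium up to an error $\mathcal O(\delta+L\sqrt d\,\sigma)$. Their argument passes through a smoothed game and a convergence theorem for stochastic dual averaging. We prove the result in a few lines, under the same hypotheses and with the smaller error $\mathcal O(\delta)$. The hypotheses make each agent's utility a bounded concave function of her unconstrained parameters, and such a function is constant. The guarantee therefore holds at every parameter profile, whether learned or not. We also give a short, self-contained proof of a more general certificate, which allows unbounded utilities and in which learning does matter. An example shows that the smoothing error is then unavoidable.

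*Key words:* equilibrium learning, Bayes-Nash equilibria, concave games, evolutionary strategies

## 1. Introduction

Equilibrium bid functions are rarely available in closed form, so learning algorithms have become a common way to study auctions. Such algorithms need not converge. When they do, one would like to know that the limit is close to an equilibrium.

Bichler et al. (2020) give a guarantee of this kind for NPGA. In their method, each agent represents her strategy by a neural network and updates its parameters using the payoffs of random perturbations. Their main theoretical result, Proposition 1 of that paper, bounds the utility loss at a limit of the algorithm by $\mathcal O(\delta+L\sqrt d\,\sigma)$. Explicitly, their proof gives the bound

$$Z\delta+2ZL\sqrt d\,\sigma .$$

Here $Z$ and $L$ are Lipschitz constants of the utilities and the networks, $\delta$ is the approximation error of the networks, $d$ is the largest number of parameters of any agent, and $\sigma$ is the size of the perturbations.

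That proof introduces a Gaussian smoothing of the game and shows that it is concave. It computes the mean and bounds the variance of the gradient estimator, and then applies Theorem 4.1 of Mertikopoulos and Zhou (2019). Finally, it transfers the resulting equilibrium to the unsmoothed game, and from network strategies to arbitrary strategies.

### 1.1. Contributions

We show that all of these steps except the last can be replaced by one application of the definition of concavity. Our Proposition 1 keeps the original hypotheses and gives the bound $Z\delta$. Its proof uses no smoothed game, no property of the estimator and no convergence theorem.

The proof also shows that the original hypotheses are more restrictive than they appear: they leave every agent indifferent among all of her parameter vectors. A reader may therefore want an argument that does not rely on this indifference. Proposition 2 supplies one. It weakens the hypotheses so that utilities can depend on an agent's own parameters, and it yields the bound $Z\delta+ZL\sqrt d\,\sigma$. Its proof consists of one Gaussian inequality and a telescoping sum. Both ideas are known and are credited in Section 3, and both steps are proved here in full.

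### 1.2. Outline

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 describes NPGA and proves the two certificates. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

We use the model of Bichler et al. (2020). A Bayesian game $G=(\mathcal I,\mathcal A,\mathcal V,F,u)$ has finitely many agents $i\in\mathcal I$, convex action sets $\mathcal A_i\subseteq\mathbb R^m$, a type profile $v\in\mathcal V$ drawn from the prior $F$, and ex-post utilities $u_i(v_i,b_i,b_{-i})$. The strategies of agent $i$ form the convex set $\Sigma_i$ of square-integrable maps $\beta_i:\mathcal V_i\to\mathcal A_i$. Her ex-interim and ex-ante utilities are

$$\bar u_i(v_i,b_i,\beta_{-i})=\mathbb E_{v_{-i}|v_i}\big[u_i(v_i,b_i,\beta_{-i}(v_{-i}))\big],\qquad \tilde u_i(\beta)=\mathbb E_{v_i}\big[\bar u_i(v_i,\beta_i(v_i),\beta_{-i})\big].$$

A profile $\beta^*$ is an ex-ante *$\kappa$-Bayes-Nash equilibrium* ($\kappa$-BNE) if

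$$\tilde u_i(\beta_i,\beta^*_{-i})\le \tilde u_i(\beta^*)+\kappa\qquad\text{for all } i\in\mathcal I,\ \beta_i\in\Sigma_i .$$

The game is *concave* if $\tilde u_i(\cdot,\beta_{-i})$ is concave on $\Sigma_i$ for all $i$ and $\beta_{-i}$.

**Definition 1 (Smooth Bayesian game).** The game $G$ is *smooth* if there are finite constants $Z$ and $S$ with the following properties.

(a) For all $i$, all $\beta_{-i}$ and almost all $v_i$, the function $\bar u_i(v_i,\cdot,\beta_{-i})$ is continuously differentiable, and its partial derivatives have absolute value at most $Z$.

(b) For all $i$ and all strategy profiles $\beta$,

$$\mathbb E_v\big[u_i(v_i,\beta_i(v_i),\beta_{-i}(v_{-i}))^2\big]\le S. \tag{1}$$

These are conditions (7) and (8) of Bichler et al. (2020). In particular, a single constant $S$ serves for all profiles there as well.

We measure parameters in the Euclidean norm and bids in the $\ell^1$ norm.[^1] By (a) and the mean value theorem,

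$$\big|\tilde u_i(\beta_i,\beta_{-i})-\tilde u_i(\beta_i',\beta_{-i})\big|\le Z\,\mathbb E_{v_i}\|\beta_i(v_i)-\beta_i'(v_i)\|. \tag{2}$$

[^1]: The original formal description takes $m=1$, where the norm on bids is the absolute value. If bids with $m>1$ are measured in the Euclidean norm, replace $Z$ by $\sqrt m\,Z$, both in our bounds and in the original one.

## 3. Related Literature

We first review guarantees for learning in games and then the tools behind our proofs.

### 3.1. Equilibrium Learning

Mertikopoulos and Zhou (2019, Theorem 4.1) consider concave games with compact action sets and continuous payoffs and payoff gradients. They show that if stochastic dual averaging converges to a point with positive probability, then that point is a Nash equilibrium. Their idea is that a profitable deviation creates a persistent drift near the supposed limit. The proof of our Proposition 2 uses the same idea. Without constraints, it reduces to a telescoping sum.

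The closest work is Bichler et al. (2020), from which we keep the final passage from network strategies to arbitrary strategies. Heidekrüger et al. (2021) state a convergence result with error $Z(\delta+2L\sqrt d\,\sigma)$ under a monotonicity assumption. Bichler et al. (2021) study convergence of NPGA to local equilibria of symmetric auctions. Bichler, Fichtl and Oberlechner (2022) obtain a certificate for discretized auctions, again from the theorem of Mertikopoulos and Zhou. These three results are different statements from the one proved here.

### 3.2. Convex Analysis and Gradient-Free Optimization

It is a textbook fact that a concave function on $\mathbb R^d$ which is bounded below is constant (Rockafellar 1970, Section 8). We are not aware of an earlier observation that this fact settles the NPGA certificate.

Nesterov and Spokoiny (2017) show that the gradient of the Gaussian smoothing of a Lipschitz convex function is an approximate subgradient of the function itself. The inequality in our Lemma 1 is their result, written for concave utilities. The estimator used by NPGA comes from Salimans et al. (2017).

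## 4. Neural Pseudogradient Ascent

We recall the networks and the update rule, prove the original certificate, and then treat unbounded utilities.

### 4.1. Policy Networks and Pseudogradients

Agent $i$ chooses a parameter vector $\theta_i\in\Theta_i=\mathbb R^{d_i}$ and plays the strategy $\pi_i(\cdot\,;\theta_i)\in\Sigma_i$. Put $\Theta=\prod_i\Theta_i$ and $d=\max_i d_i$. Inside a utility function, a parameter vector stands for the strategy it represents. Thus $u_i(v;\theta)$ is the ex-post utility at type profile $v$ when all agents follow their networks, and $\tilde u_i(\theta)=\mathbb E_v[u_i(v;\theta)]$.

The next definition combines Definitions 4 and 5 of Bichler et al. (2020).[^2]

**Definition 2 (NPGA policy network).** The maps $\pi_i$ are *NPGA policy networks* if there are $L,\delta>0$ such that the following hold for every $i$.

(a) *Convexity.* If $g:\Sigma_i\to\mathbb R$ is convex, so is $\theta_i\mapsto g(\pi_i(\cdot\,;\theta_i))$.

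(b) *Lipschitz dependence.* For all $x,y\in\mathbb R^{d_i}$, we have $\mathbb E_{v_i}\|\pi_i(v_i;x)-\pi_i(v_i;y)\|\le L\|x-y\|$.

(c) *Approximability.* For every $\beta_i\in\Sigma_i$, there is $y\in\mathbb R^{d_i}$ with $\mathbb E_{v_i}\|\beta_i(v_i)-\pi_i(v_i;y)\|\le\delta$.

[^2]: The original text calls these networks both convex and concave. Replacing $g$ by $-g$ shows that preserving convexity and preserving concavity are the same property.

Fix $\sigma>0$ and positive integers $P$ and $H$. At a profile $\theta$, NPGA independently draws type profiles $v^1,\dots,v^H\sim F$ and, for each agent $i$, perturbations $\varepsilon_1,\dots,\varepsilon_P\sim\mathcal N(0,\sigma^2I_{d_i})$. The pseudogradient is

$$\nabla_i^{ES}(\theta)=\frac1{\sigma^2PH}\sum_{p,h}\varepsilon_p\Big(u_i(v^h;\theta_i+\varepsilon_p,\theta_{-i})-u_i(v^h;\theta)\Big). \tag{3}$$

Using fresh samples in each round, the agents update by

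$$\theta_i^{t+1}=\theta_i^t+\eta_t\nabla_i^{ES}(\theta^t),\qquad \eta_t>0,\quad \sum_t\eta_t=\infty,\quad\sum_t\eta_t^2<\infty. \tag{4}$$

### 4.2. Certification of BNE

**Proposition 1.** *Let $G$ be a smooth and concave Bayesian game, and let the $\pi_i$ be NPGA policy networks with $\Theta_i=\mathbb R^{d_i}$. Then every $\theta\in\Theta$ induces a $Z\delta$-BNE of $G$. In particular, if the iterates (4) converge to $\theta^*$ with positive probability, then $\theta^*$ induces a $\kappa$-BNE with $\kappa\in\mathcal O(\delta+L\sqrt d\,\sigma)$.*

The last sentence is Proposition 1 of Bichler et al. (2020).

*Proof of Proposition 1:* Fix $i$ and $\theta$, and put $f(x)=\tilde u_i(x,\theta_{-i})$ for $x\in\mathbb R^{d_i}$. Definition 2(a), applied to the convex function $\beta_i\mapsto-\tilde u_i(\beta_i,\theta_{-i})$, shows that $f$ is concave. By (1) and the Cauchy–Schwarz inequality, $f\ge-\sqrt S$. Hence, for every $y\in\mathbb R^{d_i}$ and $s>1$,

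$$f(\theta_i)\ \ge\ \Big(1-\frac1s\Big)f(y)+\frac1s\,f\big(y+s(\theta_i-y)\big)\ \ge\ \Big(1-\frac1s\Big)f(y)-\frac{\sqrt S}{s}.$$

Letting $s\to\infty$ gives $f(y)\le f(\theta_i)$. Given $\beta_i\in\Sigma_i$, choose $y$ as in Definition 2(c). Then (2) yields

$$\tilde u_i(\beta_i,\theta_{-i})\le f(y)+Z\delta\le\tilde u_i(\theta)+Z\delta. \qquad\blacksquare$$

This completes the proof of the original theorem. Nothing below is needed for it.

### 4.3. Certification with Unbounded Utilities

Since $\theta_i$ and $y$ were arbitrary above, the function $f$ is constant. To obtain a certificate that says something about learning, we relax the uniform bound (1). Denote the gain from shifting agent $i$'s parameters by $z\in\mathbb R^{d_i}$ by

$$D_{i,z}(\theta)=\tilde u_i(\theta_i+z,\theta_{-i})-\tilde u_i(\theta).$$

We keep Definitions 1(a) and 2(b). In place of the other hypotheses, we assume the following for every $i$.

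- **(A1)** For every $\theta_{-i}$, the function $\tilde u_i(\cdot,\theta_{-i})$ is concave on $\mathbb R^{d_i}$.
- **(A2)** For every $z$, the gain $D_{i,z}$ is continuous on $\Theta$.
- **(A3)** There are $S,c\ge0$ with $\mathbb E_v[u_i(v;\theta)^2]\le Se^{c\|\theta\|}$ for all $\theta$.

The hypotheses of Proposition 1 imply all three, with $D_{i,z}\equiv0$ and $c=0$. Condition (A2) also holds whenever the utilities are continuous in $\theta$, and continuity of payoffs is a standing assumption of Mertikopoulos and Zhou (2019). We do not require uniform approximability. Instead, we measure the error for each deviation separately:

$$\delta_i(\beta_i)=\inf_{y\in\mathbb R^{d_i}}\mathbb E_{v_i}\|\beta_i(v_i)-\pi_i(v_i;y)\|.$$

**Proposition 2.** *Assume Definitions 1(a) and 2(b) and conditions (A1)–(A3). If the iterates (4) converge to $\theta^*$ with positive probability, then for all $i\in\mathcal I$ and $\beta_i\in\Sigma_i$,*

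$$\tilde u_i(\beta_i,\theta^*_{-i})-\tilde u_i(\theta^*)\le Z\delta_i(\beta_i)+ZL\sqrt{d_i}\,\sigma. \tag{5}$$

*If Definition 2(c) also holds, then $\theta^*$ induces a $(Z\delta+ZL\sqrt d\,\sigma)$-BNE.*

*Proof of Proposition 2:* Fix $i$ and $z$, and put $r=ZL\sqrt{d_i}\,\sigma$. We need one estimate for a single update, which is proved in Appendix A.

**Lemma 1.** *The second moment $\mathbb E\|\nabla_i^{ES}(\theta)\|^2$ is bounded on bounded subsets of $\Theta$, and for every $\theta$,*

$$\mathbb E\langle\nabla_i^{ES}(\theta),z\rangle\ge D_{i,z}(\theta)-r.$$

Suppose that $D_{i,z}(\theta^*)>r$. By (A2), there are $a>0$ and an open ball $B$ around $\theta^*$ on which $D_{i,z}-r\ge a$. Define

$$X_t=\begin{cases}\langle\nabla_i^{ES}(\theta^t),z\rangle&\text{if }\theta^t\in B,\\ a&\text{otherwise,}\end{cases}$$

and let $\mu_t$ be the conditional mean of $X_t$ given the history before round $t$. Lemma 1 gives $\mu_t\ge a$ and $\mathbb E X_t^2\le C$ for a constant $C$.

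The terms of $M_T=\sum_{t\le T}\eta_t(X_t-\mu_t)$ are orthogonal, so $\mathbb E M_T^2\le C\sum_t\eta_t^2$ for all $T$. By Fatou's lemma, $\liminf_T|M_T|<\infty$ almost surely. Therefore the partial sums

$$\sum_{t\le T}\eta_tX_t\ \ge\ a\sum_{t\le T}\eta_t+M_T$$

are almost surely unbounded. However, on the event $\theta^t\to\theta^*$ we have $\eta_tX_t=\langle\theta_i^{t+1}-\theta_i^t,z\rangle$ for all large $t$, so these sums telescope and converge. This event has positive probability, which is a contradiction.

Thus $D_{i,z}(\theta^*)\le r$ for every $z$. Taking $z=y-\theta_i^*$ and using (2), we get

$$\tilde u_i(\beta_i,\theta^*_{-i})-\tilde u_i(\theta^*)\le Z\,\mathbb E_{v_i}\|\beta_i(v_i)-\pi_i(v_i;y)\|+r$$

for every $y\in\mathbb R^{d_i}$. The infimum over $y$ gives (5). $\blacksquare$

## 5. An Example

We show that Proposition 2 covers convergent runs with nonconstant utilities, and that its error term in $\sigma$ cannot be dropped.

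Take a single agent with $v$ uniform on $[0,1]$, action set $\mathbb R$ and network $\pi(v;\theta)=v+\theta$. Let

$$u(v,b)=\sigma\,\phi\Big(\frac{b-v}{\sigma}\Big),\qquad \phi(x)=\begin{cases}-\log\cosh x&\text{if }x\ge0,\\ -\tfrac12\log\cosh x&\text{if }x<0.\end{cases}$$

The derivative $\phi'$ is continuous and decreases strictly from $\frac12$ to $-1$. Moreover, $u(v;\theta)=\sigma\phi(\theta/\sigma)$ has absolute value at most $|\theta|$. So Definitions 1(a) and 2(b) and conditions (A1)–(A3) hold, with $Z=L=d=1$. The optimal strategy $\beta(v)=v$ has utility zero and is represented exactly by the network.

For a standard normal variable $N$, the mean pseudogradient is $q(\theta)=\mathbb E\,\phi'(\theta/\sigma+N)$, by (6) in Appendix A. This function is also continuous and decreases strictly from $\frac12$ to $-1$, and $q(0)=-\frac14\mathbb E\tanh|N|<0$. Its unique zero is therefore $\sigma x_0$, where $x_0<0$ does not depend on $\sigma$. In addition, $|\nabla^{ES}(\theta)|\le\frac1P\sum_p\varepsilon_p^2/\sigma^2$, so the pseudogradient has second moment at most $3$.

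We use the following special case of the theorem of Blum (1954). Let $\theta^{t+1}=\theta^t+\eta_tY_t$ be a scalar recursion with step sizes as in (4). Suppose that, given the past, $Y_t$ has a law depending only on $\theta^t$, with mean $q(\theta^t)$ and uniformly bounded variance. If $q$ is bounded, strictly decreasing and has a zero, then $\theta^t$ converges to that zero almost surely.

Hence NPGA converges almost surely to $\sigma x_0$. The utility loss at this limit is $|\phi(x_0)|\,\sigma$, a fixed positive multiple of $ZL\sqrt d\,\sigma$.

## 6. Conclusions

The equilibrium certificate of Bichler et al. (2020) follows, with a smaller error, from the fact that bounded concave functions on Euclidean space are constant. When utilities may be unbounded, a certificate of the same form still holds: a gain larger than $ZL\sqrt{d_i}\,\sigma$ would keep moving the parameters in a fixed direction and so prevent convergence.

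Both propositions rely on concavity in the network parameters. Like the original theorem, they do not cover the nonconvex architectures in the experiments of Bichler et al. (2020), and those experimental findings are unaffected.

## Appendix A: Additional Proofs

*Proof of Lemma 1.* Let $\varepsilon\sim\mathcal N(0,\sigma^2I_{d_i})$, with density $\gamma$. The estimator (3) is an average of identically distributed terms. Convexity of the squared norm, the inequality $(x-y)^2\le2x^2+2y^2$ and (A3) give

$$\mathbb E\|\nabla_i^{ES}(\theta)\|^2\le 4S\sigma^{-4}e^{c\|\theta\|}\,\mathbb E\big[\|\varepsilon\|^2e^{c\|\varepsilon\|}\big].$$

The Gaussian expectation is finite, which proves the first claim.

For the second claim, put $f=\tilde u_i(\cdot,\theta_{-i})$ on $\mathbb R^{d_i}$. This function is concave by (A1), and it is $ZL$-Lipschitz by (2) and Definition 2(b). Consider the concave function of one real variable

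$$\psi(s)=\mathbb E f(\theta_i+sz+\varepsilon)=\int f(\theta_i+w)\,\gamma(w-sz)\,dw .$$

Since $f$ grows at most linearly, we may differentiate the density under the integral. This gives

$$\psi'(0)=\sigma^{-2}\,\mathbb E\big[f(\theta_i+\varepsilon)\langle\varepsilon,z\rangle\big]=\mathbb E\langle\nabla_i^{ES}(\theta),z\rangle. \tag{6}$$

The last equality holds because types and perturbations are independent and $\mathbb E\varepsilon=0$, so the subtracted term in (3) has mean zero.

Jensen's inequality gives $\psi(0)\le f(\theta_i)$. The Lipschitz bound and $\mathbb E\|\varepsilon\|\le\sqrt{d_i}\,\sigma$ give $\psi(1)\ge f(\theta_i+z)-r$. By concavity of $\psi$,

$$\psi'(0)\ge\psi(1)-\psi(0)\ge f(\theta_i+z)-f(\theta_i)-r=D_{i,z}(\theta)-r. \qquad\blacksquare$$
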